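\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\rank}{rank}

\title{Bounds for solutions of mixed-integer linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
{\small Consider a system $Ax=b$, $x\ge0$ with integer data and $m$ independent
equations, in which $k$ prescribed unknowns must be integers and the others are
real. Let $d$ be the largest absolute value of an $m\times m$ minor of
$(A\ b)$. We prove that the least factor $C$ for which every solvable system of
this kind has a solution with all $x_i\le Cd$ is
$\frac12(k-\log_2\log_2k)+O(1)$. The same formula holds if $k$ counts the real
unknowns or the equations. The factor $1$, proved by Veselov for pure integer
systems, remains valid with at most two integer or at most two real unknowns,
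and can fail with three integer unknowns.}
\bigskip

\centerline{\bf Introduction}
\medskip

Fix $A\in\Z^{m\times n}$ of rank $m$, a vector $b\in\Z^m$, and a partition of
$N=\{1,\dots,n\}$ into sets $J$ and $R$, which index the integer and the real
unknowns. Write $d$ for the largest absolute value of an $m\times m$ minor of
$(A\ b)$, and put
$$P=\{x\in\R^n\mid Ax=b,\ x\ge0\},\qquad
M=\{x\in P\mid x_i\in\Z\ \text{for } i\in J\}.$$
For $R=\emptyset$, Borosh and Treybig [1] conjectured that a nonempty $M$ has a
point with all coordinates at most $d$. The version without sign constraints
was proved in [2], and the conjecture itself by Veselov [3]. For $J=\emptyset$
the same bound follows from Cramer's rule. This paper shows that the bound
fails between these two extremes, and determines by how much.

Let $A_J$ and $A_R$ consist of the columns of $A$ indexed by $J$ and $R$. As in
matroid theory, call
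$$\rank A_J+\rank A_R-m$$
the {\it connectivity} of the system. It is the dimension of the intersection
of the column spaces of $A_J$ and $A_R$, and it is at most each of the numbers
$|J|$, $|R|$, $m$, $n-m$. Let $C(k)$ be the least number such that every system
of connectivity at most $k$ with $M\ne\emptyset$ has a point $x\in M$ with
$x_i\le C(k)d$ for all $i\in N$.

\begin{theorem}
For every $k\ge2$,
$$\frac{k-\log_2\log_2k-3}{2}\ \le\ C(k)\ \le\ \frac{k-\log_2\log_2k+7}{2}.$$
\end{theorem}

The examples for the lower bound have $|J|=k$, $|R|=k+6$, $m=k+4$ and
$n-m=k+2$. So the best factor is also $\frac12(k-\log_2\log_2k)+O(1)$ when any
one of these four numbers takes the place of the connectivity. In these
examples $d$ grows with $k$. The second theorem finds the exact point where
Veselov's bound stops, and shows that a factor linear in $k$ is needed even for
$d=2$.

\begin{theorem}
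$C(0)=C(1)=C(2)=1$ and $C(3)=5/4$. For every $k\ge1$ and every even $d\ge2$
there is a system with this value of $d$ and with $|J|=k$ such that
$M\ne\emptyset$ and each point of $M$ has a coordinate at least $(k+2)d/4$.
\end{theorem}

We do not determine $C(k)$ exactly for $k\ge4$.

The closest earlier bounds concern systems of inequalities, where minors of all
orders are counted. The argument of von zur Gathen and Sieveking [4] gives the
factor $n+1$ for $n$ unknowns. The proximity theorem of Paat, Weismantel and
Weltge [5, Theorem 2] gives the factor $k+1$ when $k$ of the unknowns are
integers. The remark at the end of the paper carries Theorem 1, with its lower
bound, over to that setting.

Lemma 2 below is Veselov's argument [3], rearranged so that it applies to
fractional points. Lemma 5 uses the method developed for lattice simplices with
interior lattice points by Hensley [6], Lagarias and Ziegler [7], Pikhurko [8]
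and Averkov [9]. We include its proof because we need an exponent of order
exactly $2^t$. The use of Sylvester's sequence for extremal simplices is due to
Zaks, Perles and Wills [10]. Our examples accumulate rounding errors, as does
Lov\'asz's example with a fractional right-hand side [11, \S17.2].

\paragraph{Notation.} Logarithms are to base $2$;

$\|x\|=\max_i|x_i|$, and $\{\alpha\}=\alpha-\lfloor\alpha\rfloor$;

$x_I$ is the subvector of $x$ with indices in $I$;

$A_I$ is a column submatrix of $A$, while $H_I$ is a row submatrix of the
matrix $H$ defined below;

the determinant of an empty matrix is $1$.
\bigskip

\centerline{\bf Auxiliary results}
\medskip

Suppose that the connectivity is at most $k$ and that $M\ne\emptyset$. If
$b=0$, then $0\in M$, so let $b\ne0$.

Choose a point of $M$ with inclusion-minimal support and delete the columns
outside this support. If the remaining columns have rank $m'<m$, a unimodular
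row transformation turns $m-m'$ equations into $0=0$, and we drop them. A
maximal minor of the new augmented matrix, multiplied by a nonzero maximal
minor of the dropped rows in the deleted columns, is up to sign a maximal minor
of $(A\ b)$. Hence the new maximal minors are still bounded by $d$. The
connectivity does not increase, and solutions of the new system extend by zeros
to solutions of the old one. So we may assume that
$$x>0\quad\text{for every }x\in M.$$
Then the columns of $A_R$ are linearly independent, since otherwise we could
move inside $M$ until a real coordinate vanishes. It follows that all points of
$M$ are rational and that
\begin{equation}\label{dim}
\dim\{r_R\mid r\in\ker A\}\le k.
\end{equation}

Let $U$ be the union of the supports of the vectors in the cone
$K=\{r\ge0\mid Ar=0\}$, and let $T=N\setminus U$. Some vector of $K$ is
positive on $U$. After a unimodular row transformation the equations read
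$$A^1x_U+Ex_T=b^1,\qquad A^2x_T=b^2,$$
where $A^1$ and $A^2$ have full row rank. The polyhedron
$P^2=\{u\ge0\mid A^2u=b^2\}$ is bounded. Indeed, if $u\ge0$ and $A^2u=0$, then
$u=r_T$ for some $r\in\ker A$. Adding a large vector of $K$ puts $r$ into $K$,
so $u=0$.

Let $L=\{r\in\Z^n\mid Ar=0,\ r_T=0\}$, let $\rho$ be the rank of this lattice,
and let the columns of $H\in\Z^{n\times\rho}$ be a basis of it. Let $\gamma$ be
the greatest common divisor of the maximal minors of $A^1$. We use the
following known relation [12]. The case $\gamma=1$ is the lemma quoted in [3].
The general case follows by writing $A^1$ in a basis of its column lattice.

\begin{lemma}
If $I\subseteq U$ and $|I|=\rho$, then
$|\det A^1_{U\setminus I}|=\gamma\,|\det H_I|$.
\end{lemma}

Put
$$e=\gamma\min_B|\det A^2_B|,\qquad g=\gamma\max_B|\det A^2_B|,$$
where the minimum is over the feasible bases of $P^2$ and the maximum is over
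all bases of $A^2$. These are integers with $1\le e\le g$. By Lemma 1,
\begin{equation}\label{block}
|\det A_{(U\setminus I)\cup B}|=\gamma\,|\det H_I|\,|\det A^2_B|.
\end{equation}
In particular, all $\rho\times\rho$ minors of $H$ are at most $d/g$ in absolute
value.

\begin{lemma}
Let $y\in\R^n$ satisfy $Ay=b$ and $y_T\ge0$, and let $h$ be a positive integer.
Then there are $x\in P\cap(y+h^{-1}L)$ and $I\subseteq U$ with $|I|=\rho$ such
that $\sigma=|\det H_I|$ satisfies
$$\sigma\ge1+\sum_{i\in I}\lfloor hx_i\rfloor,\qquad
\|x\|\le\frac de+\frac d{g\sigma}\sum_{i\in I}\{hx_i\}.$$
\end{lemma}

\begin{proof}
The cone $K$ is pointed and has dimension $\rho$. Take a chain of faces
$K_0\subset\dots\subset K_\rho=K$ with $\dim K_j=j$, and let $U_j$ be the union
of the supports of the vectors in $K_j$. The linear span $V_j$ of $K_j$
consists of all vectors of $\ker A$ supported in $U_j$. Choose a basis
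$v^1,\dots,v^\rho$ of $L$ such that $v^1,\dots,v^j$ span $V_j$ for each $j$. On
the nonempty set $U_j\setminus U_{j-1}$ every vector of $V_j$ is proportional
to $v^j$. So, after a change of sign, $v^j$ is positive on this set.

Start from $y$. For $j=\rho,\dots,1$ in turn, add $av^j/h$, where $a$ is the
least integer that makes the coordinates in $U_j\setminus U_{j-1}$ nonnegative.
Later steps do not change these coordinates, so the result $x$ lies in $P$. By
the choice of $a$ there is $i_j\in U_j\setminus U_{j-1}$ with
$hx_{i_j}<s_j$, where $s_j=v^j_{i_j}$. Put $I=\{i_1,\dots,i_\rho\}$. The
vectors $v^j_I$ form a triangular matrix, so
$$\sigma=\prod_js_j\ge1+\sum_j(s_j-1)\ge1+\sum_{i\in I}\lfloor hx_i\rfloor.$$

Write $x_T$ as a convex combination of vertices of $P^2$. If $u$ is a vertex
with feasible basis $B$, then the basic solution of $Ax=b$ with basis
$(U\setminus I)\cup B$ equals $u$ on $T$ and vanishes on $I$. By \eqref{block}
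and Cramer's rule its norm is at most $d/(e\sigma)$. The same convex
combination of these basic solutions is a vector $\bar x$ with
$$A\bar x=b,\quad \bar x_T=x_T,\quad \bar x_I=0,\quad
\|\bar x\|\le d/(e\sigma).$$
Then $x-\bar x=HH_I^{-1}x_I$. By Cramer's rule the entries of $HH_I^{-1}$ are
at most $d/(g\sigma)$ in absolute value. Since $0\le x_i\le hx_i$, we get
$$\|x\|\le\frac d{e\sigma}
+\frac d{g\sigma}\Bigl(\sigma-1+\sum_{i\in I}\{hx_i\}\Bigr),$$
and the claim follows from $e\le g$.
\end{proof}

The next lemma describes the systems that may have no solution of norm about
$kd/4$.

\begin{lemma}
Either some $x\in M$ satisfies $\|x\|\le\max\{1,(k+2)/4\}\,d$, or
$g\in\{2,3\}$ and $M$ contains a point
$$z=\sum_{i=0}^t\theta_ip^i+\sum_{j=1}^\rho\lambda_jr^j,\qquad t+\rho\le k,$$
with the following properties:

{\rm(a)} the $\theta_i$ are positive rationals with sum $1$, and the
$\lambda_j$ are rational;

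{\rm(b)} $p^i\in P$, $\|p^i\|\le d/2$, and $h_ip^i\in\Z^n$ for an integer $h_i$
with $2\le h_i\le g$;

{\rm(c)} $r^j\in K\cap\Z^n$ and $\|r^j\|\le d/g$.
\end{lemma}

\begin{proof}
1. Let $e=1$. Then $P^2$ has an integer vertex. Also $\gamma=1$, so the columns
of $A^1$ generate the full integer lattice. Hence this vertex extends to an
integer solution of $Ay=b$. Lemma 2 with $h=1$ gives $x\in P\cap\Z^n\subseteq M$
with $\|x\|\le d$.

2. Let $e\ge2$. Apply Lemma 2 with $h=1$ to a point of $M$. We obtain $z\in M$,
a set $I$ and a number $\sigma$. As $H_I$ is nonsingular, the coordinates in
$I$ are linearly independent functions on $\ker A$. Thus $|I\cap R|\le k$ by
\eqref{dim}, and
$$\|z\|\le\frac d2+\frac{kd}{g\sigma}.$$
If $g\sigma\ge4$, the first alternative holds. Otherwise $g\in\{2,3\}$ and
$\sigma=1$. Then $0<z_i<1$ for all $i\in I$, and therefore $I\subseteq R$.

The rational point $z_T$ lies in the rational polytope
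$$F=\{u\in P^2\mid u_i=z_i\ \text{for } i\in T\cap J\}.$$
Write $z_T=\sum_{i=0}^t\theta_iu^i$, where $u^0,\dots,u^t$ are affinely
independent vertices of $F$ and the $\theta_i$ are positive rationals with sum
$1$.

Let $u$ be one of these vertices. The columns of $A^2$ with $i\in T\cap R$ and
$u_i>0$ are linearly independent. Extend them to a basis $B$ of $A^2$. Let $y$
be the solution of $Ay=b$ with $y_T=u$ and $y_I=0$. Its coordinates outside the
basis $(U\setminus I)\cup B$ are integers. By \eqref{block} the determinant of
this basis is at most $g$ in absolute value. So $hy\in\Z^n$ for some $h$ with
$2\le h\le g$ (take $h=2$ if $y$ is integral). Lemma 2 now gives $p\in P$ with
$p_T=u$, $hp\in\Z^n$ and $\|p\|\le d/e\le d/2$. This defines $p^0,\dots,p^t$.

The cone $\{\eta\in\R^\rho\mid H\eta\ge0\}$ is pointed and full-dimensional, so
it has $\rho$ linearly independent extreme rays. Each is generated by the
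vector $\eta$ of signed maximal minors of some $\rho-1$ rows of $H$. The
nonzero entries of $H\eta$ are, up to sign, $\rho\times\rho$ minors of $H$.
Take these vectors $H\eta$ as $r^1,\dots,r^\rho$. They satisfy (c). The vector
$z-\sum\theta_ip^i$ lies in $\ker A$ and vanishes on $T$, so it is a rational
combination of them.

It remains to bound $t+\rho$. The vectors $p^i-p^0$ $(1\le i\le t)$ and $r^j$
$(1\le j\le\rho)$ are linearly independent, lie in $\ker A$, and vanish on
$T\cap J$. If a linear combination of them vanishes on $R$, then it vanishes on
$T$ and on $I$, and so it is zero. Hence $t+\rho\le k$ by \eqref{dim}.
\end{proof}

In the second alternative, multiples of $z$ give further solutions. Let
$\mu\in\Z$, and let $\theta'_0,\dots,\theta'_t$ be nonnegative numbers with sum
$1$ such that $\theta'_i-\mu\theta_i\in h_i\Z$ for all $i$. The point
$$x=\sum_i\theta'_ip^i+\sum_j\{\mu\lambda_j\}r^j$$
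lies in $P$ and differs from $\mu z$ by an integer vector. Therefore
\begin{equation}\label{mult}
x\in M,\qquad \|x\|\le\frac d2+\frac dg\sum_{j=1}^\rho\{\mu\lambda_j\}.
\end{equation}
The last two lemmas are used to choose $\mu$.

\begin{lemma}
Let $h\ge2$ be an integer and let $\lambda_1,\dots,\lambda_\rho$ be rational.
Let $Z$ be a periodic subset of $1+h\Z$ of relative density $\delta>0$. Then
$\sum_j\{\mu\lambda_j\}\le(1-\delta/h)\rho$ for some $\mu\in Z$.
\end{lemma}

\begin{proof}
It suffices to show that for each rational $\lambda$ the mean of
$X(\mu)=1-\{\mu\lambda\}$ over $Z$ is at least $\delta/h$. Let $\nu$ be the
reduced denominator of $h\lambda$. On $1+h\Z$ the function $X$ takes $\nu$
values, each with density $1/\nu$. These values are positive multiples of
$1/(h\nu)$, spaced $1/\nu$ apart. So the $i$-th smallest is at least
$(2i-1)/(h\nu)$, and the mean over $Z$ is at least
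$$\frac1\delta\int_0^\delta\frac{2\lceil\nu s\rceil-1}{h\nu}\,ds.$$
As a function of $\delta$, the integral is the piecewise linear interpolation
of the convex function $\delta^2/h$ at the points $i/\nu$. Hence the integral
is at least $\delta^2/h$.
\end{proof}

Let $\theta=(\theta_0,\dots,\theta_t)$ be a positive rational vector with sum
$1$. Call an odd integer $\mu$ {\it admissible} if $\mu\theta+2\Z^{t+1}$
contains a nonnegative vector with sum $1$. The admissible integers form a
periodic set.

\begin{lemma}
The admissible integers have density at least $2^{-18\cdot2^t}$ among the odd
integers. For $t=1$ the density is at least $1/2$.
\end{lemma}

\begin{proof}
For $t=0$ all odd integers are admissible. For $t=1$ an odd $\mu$ is admissible
when $\mu\theta_1\in[0,1]+2\Z$, and this holds for at least one of $\mu$ and
$-\mu$. Now let $t\ge2$.

1. Only finitely many positive vectors with sum $1$ are congruent modulo $2$ to
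an odd multiple of $\theta$, and $\theta$ is one of them. Choose one,
$\beta\equiv\mu_0\theta$, with the largest product of coordinates. Number the
coordinates so that $\beta_0\ge\dots\ge\beta_t$. Put
$\Pi_j=\beta_0\cdots\beta_{j-1}$ and $S_j=\beta_j+\dots+\beta_t$, so that
$\Pi_0=S_0=1$. We claim that
\begin{equation}\label{ps}
S_j\ge(16j)^{-j}\,\Pi_j\qquad(1\le j\le t).
\end{equation}
By the pigeonhole principle there are an integer $a$ and numbers
$\varepsilon_i\equiv a\beta_i\pmod 1$, $1\le i<j$, such that
$$1\le a\le\prod_{i=1}^{j-1}\Bigl\lceil\frac{8j}{\beta_i}\Bigr\rceil
\le\prod_{i=1}^{j-1}\frac{16j}{\beta_i},\qquad
|\varepsilon_i|\le\frac{\beta_i}{8j}.$$
Put $\varepsilon_i=a\beta_i$ for $i\ge j$, and
$\varepsilon_0=-(\varepsilon_1+\dots+\varepsilon_t)$. Then
$\varepsilon_0\equiv a\beta_0\pmod1$. So $\beta+2\varepsilon$ has sum $1$ and
is congruent to $(2a+1)\beta$ modulo $2$.

Suppose that \eqref{ps} fails. Then $aS_j<\beta_0/(16j)$, and hence
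$|\varepsilon_0|\le\beta_0/8$. Passing from $\beta$ to $\beta+2\varepsilon$
multiplies coordinate $0$ by at least $3/4$, each of the coordinates
$1,\dots,j-1$ by at least $1-1/(4j)$, and each remaining coordinate by at least
$3$. The new vector is positive, and its product is larger by a factor of at
least $\frac34\cdot\frac34\cdot3>1$. This contradiction proves \eqref{ps}.

2. Put $f_j=-\log\Pi_j$. By \eqref{ps}, $-\log S_j\le f_j+j(j+3)$ for
$0\le j\le t$. For each such $j$ there is $s\in\{1,\dots,t+1-j\}$ with
$\beta_{j+s-1}\ge2^{-s}S_j$, since otherwise the terms of $S_j$ would sum to
less than $S_j$. The numbers $\beta_j,\dots,\beta_{j+s-1}$ are then all at
least $2^{-s}S_j$, so
$$f_{j+s}\le(s+1)f_j+s^2+sj(j+3).$$
Using $s+1\le2^s$, $s^2\le\frac98\,2^s$ and $s\le2^{s-1}$, we get
$$\frac{f_{j+s}}{2^{j+s}}\le\frac{f_j}{2^j}
+\frac1{2^j}\Bigl(\frac98+\frac{j(j+3)}2\Bigr).$$
Start at $j=0$, where $f_0=0$, and repeat the step $j\mapsto j+s$ until $t+1$
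is reached. This gives
$$\frac{f_{t+1}}{2^{t+1}}\le\sum_{j\ge0}\frac1{2^j}
\Bigl(\frac98+\frac{j(j+3)}2\Bigr)=\frac{33}4.$$

3. A box in $\R^t/\Z^t$ with sides $\beta_i/(2t)$, $1\le i\le t$, has volume
$$\delta\ge(2t)^{-t}\,\Pi_{t+1}\ge2^{-t^2-16.5\cdot2^t}\ge2^{-18\cdot2^t}.$$
By averaging over translates, some translate of this box contains
$a(\theta_1,\dots,\theta_t)$ for a periodic set of integers $a$ of density at
least $\delta$. Subtract one member of this set from all its members. For each
$a$ in the resulting set there are $\varepsilon_i\equiv a\theta_i\pmod1$ with
$|\varepsilon_i|\le\beta_i/(2t)$ for $1\le i\le t$. Put
$\varepsilon_0=-(\varepsilon_1+\dots+\varepsilon_t)$, so that
$|\varepsilon_0|\le\beta_0/2$. Then $\beta+2\varepsilon$ is nonnegative, has
sum $1$, and is congruent to $(\mu_0+2a)\theta$ modulo $2$. Thus $\mu_0+2a$ is
admissible.
\end{proof}
\medskip

\centerline{\bf The proof of Theorem 1}
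\medskip

Put $\ell=\log\log k$.

1. {\it The upper bound.} Apply Lemma 3. In the first alternative there is a
solution of norm at most $(1/2+k/3)d$. In the second alternative with $g=3$ the
same bound follows from \eqref{mult} with $\mu=1$ and $\theta'=\theta$. This is
enough, because $1/2+k/3\le(k-\ell+7)/2$.

There remains the second alternative with $g=2$. Here all $h_i$ equal $2$, so
\eqref{mult} applies to every admissible $\mu$. Put $\eta=2^{-2^{t+5}}$, which
is at most $\frac12\,2^{-18\cdot2^t}$. Lemmas 4 and 5 give $x\in M$ with
$$\|x\|\le\frac d2\bigl(1+(k-t)(1-\eta)\bigr)
\le\frac d2\bigl(1+k-\max\{t,k\eta\}\bigr).$$
If $t<\ell-6$, then $2^{t+5}<\frac12\log k$, and so $k\eta>\sqrt k>\ell$. Thus
$\max\{t,k\eta\}\ge\ell-6$ in all cases, and $\|x\|\le(k-\ell+7)d/2$.
\smallskip

2. {\it The lower bound.} We give the example as a system of inequalities in
nonnegative unknowns, with integer matrix $G$ and integer right-hand side $c$.
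An equation counts as two inequalities. Adding a real slack variable to each
inequality produces a system $Ax=b$, $x\ge0$. Its number $d$ is the largest
absolute value of a minor of $(G\ c)$, of any order.

We may assume that $k-\ell-3>0$. Put $t=\lceil\ell\rceil+1$ and $s=k-t-1$, so
that $s>k-\ell-3$. Let $q_1=2$, $q_{i+1}=q_1\cdots q_i+1$ be Sylvester's
sequence, and put $q_0=Q=q_1\cdots q_t$. Induction on $t$ shows that
$$\sum_{i=0}^t\frac1{q_i}=1,\qquad Q\ge2^{2^{t-1}}.$$
In particular $Q\ge k$. Take $k$ integer unknowns
$x_0,\dots,x_t,y_1,\dots,y_s$ and two real unknowns $v,w$, subject to
\begin{gather}
x_i\le\frac Q{q_i}\,v\quad(0\le i\le t),\qquad
2Qv-2\sum_{i=0}^tx_i=1,\label{syl}\\
y_j\ge v\quad(1\le j\le s),\qquad \sum_{j=1}^sy_j\le(s+1)v,\qquad
w\ge Dv.\label{amp}
\end{gather}
Here $D$ is the largest absolute value of a minor of $(G\ c)$ that does not use
the last row, the row of $w\ge Dv$. These minors do not depend on $D$.

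We first show that $d\le2D$. Let $G_0$ be obtained from $(G\ c)$ by deleting
the last row and the columns of $v$ and $w$. Up to sign and repetition, $G_0$
consists of unit rows and two further rows. These two have disjoint supports,
and their entries are at most $2$ and at most $1$ in absolute value. So the
minors of $G_0$ are at most $2$ in absolute value. Now consider a minor of
$(G\ c)$ that uses the last row. If it uses the column of $w$, expansion along
this column bounds it by $D$. If not, it is zero or $\pm D$ times a minor of
$G_0$. Hence $d\le2D$.

The system has the solution
$$v=s+\frac1{2Q},\qquad x_i=\frac{Qs}{q_i},\qquad y_j=s+1,\qquad w=Dv.$$

Now take any solution. By \eqref{syl}, $2Qv$ is an odd integer. So the numbers
$n_i=2Qv-2q_ix_i$ are odd and nonnegative, and thus $n_i\ge1$. On the other
hand,
$$\sum_{i=0}^t\frac{n_i}{q_i}=2Qv-2\sum_{i=0}^tx_i=1=\sum_{i=0}^t\frac1{q_i}.$$
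Hence every $n_i$ equals $1$. For $i=0$ this says that $v=x_0+1/(2Q)$. Then
\eqref{amp} gives $y_j\ge x_0+1$ and
$$s(x_0+1)\le(s+1)\Bigl(x_0+\frac1{2Q}\Bigr).$$
Therefore $x_0\ge s-(s+1)/(2Q)>s-1$, that is, $x_0\ge s$. It follows that
$w>sD\ge sd/2$. The connectivity is at most $|J|=k$, so
$C(k)\ge s/2>(k-\ell-3)/2$. \qed
\bigskip

\centerline{\bf The proof of Theorem 2}
\medskip

1. {\it The upper bounds.} We show that $C(k)\le(k+2)/4$ for $k=2,3$. Only the
second alternative of Lemma 3 needs attention.

Let $t=0$, and put $h=h_0$. Then \eqref{mult} applies to every $\mu\in1+h\Z$.
Lemma 4 with $\delta=1$ gives a solution of norm at most
$$\frac d2+\frac dh\Bigl(1-\frac1h\Bigr)k\le\frac{(k+2)d}4.$$

Let $t\ge1$. If $\rho\le1$, then \eqref{mult} with $\mu=1$ gives the bound $d$.
Otherwise $k=3$, $t=1$ and $\rho=2$. For $g=3$ the choice $\mu=1$ gives the
bound $7d/6$. For $g=2$ the admissible integers have density at least $1/2$. By
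Lemma 4 one of them has $\{\mu\lambda_1\}+\{\mu\lambda_2\}\le3/2$, and
\eqref{mult} gives the bound $5d/4$.

The equation $x_1=1$ shows that $C(0)\ge1$, and $C(k)$ is nondecreasing. So
$C(0)=C(1)=C(2)=1$ and $C(3)\le5/4$.
\smallskip

2. {\it The example.} We again use inequalities in nonnegative unknowns. Let
$D$ be a positive integer. Take integer unknowns $x_1,\dots,x_k$ and real
unknowns $v,w$. Write $u_0=0$, $u_i=x_i-v$ for odd $i$, and $u_i=x_i$ for even
$i\ge2$. The constraints are
$$2v=1,\qquad u_i\ge u_{i-1}\quad(1\le i\le k),\qquad w\ge D(u_k+1).$$
They have a solution with $x_i=\lceil i/2\rceil$. In any solution each
$u_i-u_{i-1}$ is a nonnegative element of $\frac12+\Z$. Hence $u_k\ge k/2$ and
$w\ge(k+2)D/2$.

It remains to show that $d=2D$. Attach a variable $\tau$ to the right-hand
side, so that the rows of $(G\ \,{-c})$ become the linear forms
$$\pm(2v-\tau),\qquad u_{i-1}-u_i,\qquad D(u_k+\tau)-w.$$
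The column of $w$ has a single nonzero entry $-1$, so it may be ignored. The
forms $u_1,\dots,u_k,-v,-\tau$ are a unimodular system of coordinates for
$(x,v,\tau)$. Each of the forms
$$x_i,\quad v,\quad \tau,\quad v-\tau,\quad u_{i-1}-u_i,\quad u_k+\tau$$
is a difference of two members of $\{0,u_1,\dots,u_k,-v,-\tau\}$. Incidence
matrices of directed graphs are totally unimodular, so any $k+2$ of the listed
forms have determinant $0$ or $\pm1$. The list contains all the coordinate
forms $x_i,v,\tau$. Hence its matrix in these coordinates is totally
unimodular.

A nonzero minor of $(G\ c)$ uses at most one of the rows
$\pm(2v-\tau)=\pm(v+(v-\tau))$. By linearity in this row and in the last row,
the minor is at most $2D$ in absolute value. These two rows and the columns of
$x_k$ and $v$ give $\pm2D$. So $d=2D$, and every solution has
$w\ge(k+2)d/4$. For $k=3$ this gives $C(3)\ge5/4$. \qed
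\medskip

Finally, consider a solvable system $Gx\le c$ with integer data, $k$ integer
unknowns, any number of real unknowns, and no sign restrictions. Let $d\ge1$
bound the absolute values of all minors of $(G\ c)$. Change the signs of columns
so that some solution is nonnegative, and add real slack variables. This shows
that there is a solution with $\|x\|\le C(k)d$. Our examples are systems of this
kind, because the rows $-x_i\le0$ do not increase the largest minor. So the best
factor for such systems obeys both bounds of Theorem 1.

\begin{center} References.
\end{center}

1. I. Borosh, L. B. Treybig. Bounds on positive integral solutions of linear
Diophantine equations. Proc. Amer. Math. Soc. 55 (1976), 299--304.

2. I. Borosh, M. Flahive, D. Rubin, B. Treybig. A sharp bound for solutions of
linear Diophantine equations. Proc. Amer. Math. Soc. 105 (1989), 844--846.

3. S. I. Veselov. Bounds for solution of linear diophantine equations.
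arXiv:0806.4966 (2008). See also Diskretn. Anal. Issled. Oper., Ser. 1, 8
(2001), no. 1, 17--22 (Russian).

4. J. von zur Gathen, M. Sieveking. A bound on solutions of linear integer
equalities and inequalities. Proc. Amer. Math. Soc. 72 (1978), 155--158.

5. J. Paat, R. Weismantel, S. Weltge. Distances between optimal solutions of
mixed-integer programs. Math. Program. 179 (2020), 455--468; arXiv:1801.08751.

6. D. Hensley. Lattice vertex polytopes with interior lattice points. Pacific
J. Math. 105 (1983), 183--191.

7. J. C. Lagarias, G. M. Ziegler. Bounds for lattice polytopes containing a
fixed number of interior points in a sublattice. Canad. J. Math. 43 (1991),
1022--1035.

8. O. Pikhurko. Lattice points in lattice polytopes. Mathematika 48 (2001),
15--24.

9. G. Averkov. On the size of lattice simplices with a single interior lattice
point. SIAM J. Discrete Math. 26 (2012), 515--526.

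10. J. Zaks, M. A. Perles, J. M. Wills. On lattice polytopes having interior
lattice points. Elem. Math. 37 (1982), 44--46.

11. A. Schrijver. Theory of Linear and Integer Programming. Wiley, 1986.

12. V. N. Shevchenko. Qualitative Topics in Integer Linear Programming.
Translations of Mathematical Monographs 156, AMS, Providence, 1997.

\end{document}
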